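# The Time Input Decides the Rate: Sharp Bounds for Gradient-Trained Score Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model trains one network for all noise levels and supplies the diffusion time as an extra input. For a wide two-layer ReLU network trained by gradient descent (GD) on $N$ samples in $\mathbb R^d$, Han, Razaviyayn and Xu state the score estimation rate $N^{-2/(d+3)}$. They suggest low-dimensional data as a route to improving it. We determine, up to logarithmic factors, the worst-case rate of this method, with a bias added, when the data have dimension $k$ and the time input is $t^\gamma$.

With input $t$, the exponent $2/(d+3)$ is exact, and no stopping rule improves it. Low-dimensional structure does not remove the curse of dimensionality. Even for the uniform distribution on a line segment, every iterate has error at least $N^{-5/(d+8)}$, up to logarithms. Almost the same bound holds for every expansion in $N$ neural tangent kernel sections with polynomially bounded coefficients, whatever the depth, loss weighting or sampling of times.

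With input $\sqrt t$, the same algorithm attains $N^{-4/(k+7)}$ in every ambient dimension. The power $\gamma=1/2$ is optimal, and the exponent stays bounded away from zero as $d\to\infty$ exactly when $\gamma\le 1/2$.

## 1 Introduction

Diffusion models generate data by reversing a noising process [12, 25]. The reversal needs the score of the noised distribution at every time. The score is learned by regressing clean samples on noisy samples and their timestamps.

Most statistical guarantees for this regression concern exact empirical risk minimizers. Han, Razaviyayn and Xu [11] instead analyze an algorithm: early-stopped GD on a two-layer ReLU network in the neural tangent kernel (NTK) regime. The April 2026 version of their paper states the rate $\tilde O(N^{-2/(d+3)})$ and calls it minimax optimal. It closes by proposing manifold or linear subspace structure as a way to improve the dependence on $d$. We ask how far this rate can be improved, and whether such structure helps. Both answers depend on the coordinate in which time is given to the network.

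**Our Work and Contributions.** We give the network the time input $t^\gamma$, with $0<\gamma\le1$. The samples, loss and optimizer are those of [11]. Put $\theta=\frac{d+1}{d+2}$. Up to logarithms, the worst-case error of the best GD iterate is $N^{-r}$, with $r$ as follows (Theorem 3.9).

| Data | Time input $t$ | Time input $\sqrt t$ |
|---|---|---|
| Arbitrary, in a ball | $\frac{2}{d+3}$ | $\frac{4}{4+(d+3)\theta}>\frac4{d+6}$ |
| Support of dimension $k$ | $\frac{4}{4+(d+k+4)\theta}\le\frac4{d+k+6}$ | $\frac{4}{4+(k+3)\theta}>\frac4{k+7}$ |
| Uniform on a segment | $\frac{5}{5+(d+5)\theta}\le\frac5{d+8}$ | at least $\frac1{1+\theta}>\frac12$ |

The upper and lower bounds match for every $(k,\gamma)\neq(1,\frac12)$. At that one pair we prove only the upper bound. The lower bounds hold for all iterates simultaneously, so they cover stopping rules that know the true score.

The first column cannot be repaired by changing how the kernel model is fitted. With input $t$, the exponent of any polynomially bounded expansion in $N$ kernel sections is at most $2/d$ in the worst case, and at most $5/d$ on the segment (Theorem 3.10).

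The cause is a mismatch of scales. At noise level $\sigma=\sqrt t$, the denoiser varies over distances $\sigma$ in space and $\sigma^2$ in time. The NTK has a single resolution for all its inputs. Given $t$, it must work at resolution $\sigma^2$ in every direction, including the $d-k$ normal directions, where the noisy data have width $\sigma$. Given $\sqrt t$, the two scales agree and one cell covers the normal directions.

**Related Literature.** Three lines of work are close to ours.

First, score estimators based on empirical risk minimization adapt to intrinsic dimension [4, 7, 20]. Faster rates are also known for estimators built directly from the clean samples [8, 30]. Liu, Yang and Zhu [19] obtain $N^{-(d+3)/(2d+3)}$ for norm-constrained shallow networks at a fixed time. These results do not describe a training trajectory. Our approximation argument borrows the dyadic splitting of time and the low-density cutoff from [20].

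Second, diffusion training in the kernel regime has been studied at a fixed noise level in high dimension [17, 28]. Wang [29] proves high-dimensional lower bounds for kernel ridge denoisers that must find a hidden direction. Strasman, Surendran and Le Corff [26] treat stochastic gradients with time as an input, and their upper bound retains a spectral remainder of the target. Our obstruction appears in fixed dimension and comes from learning all noise levels jointly. Practitioners already use time inputs such as $\log\sigma$ [15]. We know of no earlier result showing that this choice changes the statistical exponent.

Third, we rely on kernel regression theory. The Sobolev description of ReLU kernels is known [2, 6, 10], as are early-stopping upper bounds [16, 22] and learning curves under regularity conditions on the design [18]. Our treatment of late iterates uses the nearest-neighbor bump construction of Rakhlin and Zhai [21]; see also [5, 10]. Here the design is singular at $t=0$, the label noise degenerates there, and the output is projected. We therefore prove the required bounds directly.

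**Comparison to Han, Razaviyayn and Xu.** We add a bias to the hidden units of [11]. This is necessary. The bias-free network is positively homogeneous and has error at least $c/T$ even for uniform data on a cube (Proposition C.1), so the universal approximation statement of [11] fails without a bias.

With the bias, we prove their rate without a Lipschitz or Gram eigenvalue assumption, uniformly in the smallest diffusion time. That rate is sharp for the algorithm. It is not minimax, as the first row of the table shows. Our hard distributions satisfy their Lipschitz assumption with constant $4$ (Appendix C).

## 2 Preliminaries and Problem Statement

Fix integers $1\le k\le d$, a power $\gamma\in(0,1]$, a radius $D\ge2\sqrt d$, and a sufficiently large constant $L$. Throughout, $N$ is large, and the time range $[T_0,T]$ and step size $\eta$ satisfy
$$0\le T_0\le \tfrac14,\qquad 1\le T\le\log^2N,\qquad 0<\eta\le (N\log^5N)^{-1}.$$
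Positive constants $c,C$ depend only on the fixed parameters. We write $A\lesssim B$ for $A\le C(\log N)^CB$.

**Forward Process.** Let $X_t=\alpha(t)X_0+\sqrt{h(t)}Z$, where $X_0\sim p_0$, $Z\sim\mathcal N(0,I_d)$ is independent, $\alpha=e^{-t/2}$ and $h=1-e^{-t}$. Denote the density of $X_t$ by $p_t$.

The class $\mathcal P_k$ consists of the distributions on $\{|x|\le D\}$ whose support is covered by $Lr^{-k}$ balls of radius $r$, for every $r\le1$. We take $L$ large enough that $\mathcal P_d$ contains all distributions on the ball and $\mathcal P_k$ contains all those on $[0,1]^k\times\{0\}^{d-k}$.

**Score Matching.** The network input is $z=(x,\zeta)\in\mathbb R^n$, where $n=d+1$ and $\zeta=t^\gamma-T_0^\gamma$. The choice $\gamma=1$ is that of [11]. Let $\rho$ denote the law, and also the density, of $(X_t,\zeta)$ when $t\sim\mathrm{Unif}[T_0,T]$. Then
$$\rho(x,\zeta)=\frac{p_t(x)\,t^{1-\gamma}}{\gamma(T-T_0)}.\tag{2.1}$$
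The target is $f_*(z)=\mathbb E[X_0\mid X_t=x]$. With $\Pi_D$ the projection onto the ball of radius $D$, the error of a function $f$ is
$$\mathcal E(f)=\int|\Pi_Df-f_*|^2\,d\rho .$$
This is the loss of [11]: the score error of $(\alpha\Pi_Df-x)/h$, weighted by $h^2/\alpha^2$. Superscripts denote coordinates. If $p_0$ is supported in $[0,1]^d$, then $|f_*|\le D/2$, and therefore
$$|\Pi_Df-f_*|\ge\min\{1,|f^1-f_*^1|\}.\tag{2.2}$$

**Neural Network-Based Parameterization.** With $\bar z=(z,1)$, let
$$f_{\mathbf W}(z)=m^{-1/2}\sum_{r=1}^m o_r\,(w_r^\top\bar z)_+ .$$
For $r\le m/2$, draw $w_r(0)\sim\mathcal N(0,I_{n+1})$ and $o_r\sim\mathrm{Unif}\{\pm1\}^d$ independently. The other half of the neurons are copies with $o_r$ negated, so $f_{\mathbf W(0)}=0$.

The data are $N$ independent copies $(z_j,y_j)$ of $((X_t,\zeta),X_0)$. The $o_r$ stay fixed, and $\mathbf W(\tau)$ is the $\tau$-th GD iterate for $\frac12\sum_j|f_{\mathbf W}(z_j)-y_j|^2$.

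**Neural Tangent Kernels.** The NTK [14] is $\kappa(z,z')=\bar z^\top\bar z'\,\kappa_0(z,z')$, where $\kappa_0(z,z')=\mathbb P(w^\top\bar z\ge0,\,w^\top\bar z'\ge0)$. Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS), used coordinatewise for vector fields. Kernel GD is
$$f_0=0,\qquad f_{\tau+1}=f_\tau-\eta\sum_j\kappa(\cdot,z_j)\big(f_\tau(z_j)-y_j\big).$$

Let $K=(\kappa(z_j,z_l))_{j,l}$, $A_\tau=I-(I-\eta K)^\tau$ and $u=\eta N\tau$. Boldface denotes the vector of values of a function at the inputs. For one output coordinate, with labels $y\in\mathbb R^N$,
$$\mathbf f_\tau=A_\tau y,\qquad \|f_\tau\|_{\mathcal H}^2=y^\top A_\tau K^{-1}A_\tau y,\qquad \mathbf g^\top K^{-1}\mathbf g\le\|g\|_{\mathcal H}^2\quad(g\in\mathcal H).\tag{2.3}$$
Suppose $0\prec\eta K\preceq I$. An eigenvalue $\mu$ of $K/N$ corresponds to the eigenvalue $\phi_\tau(\mu)=1-(1-\eta N\mu)^\tau$ of $A_\tau$. It is nondecreasing and concave in $\tau$, and
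$$0\le\phi_\tau(\mu)\le\min\{1,u\mu\},\qquad 1-\phi_\tau(\mu)\le(1+u\mu)^{-1}.\tag{2.4}$$

## 3 Main Results

Define
$$\nu=\max\{1,2\gamma\},\qquad k_\gamma=k+\max\{(2\gamma-1)d,\ 1-2\gamma\},\qquad a=k_\gamma+2+\nu .$$
Note that $k_\gamma=n\nu-(d-k+2\gamma)$. Also $a\ge4$, with equality only at $(k,\gamma)=(1,\frac12)$. We treat two settings together, distinguished by an exponent $b$.

- **(W) Worst case, $b=4$.** Here $p_0$ ranges over $\mathcal P_k$. The *hard distribution at scale $\sigma$* has independent coordinates. The first has density proportional to $2+\cos(y/\sigma)$ on $[0,1]$, the next $k-1$ are uniform on $[0,1]$, and the rest vanish.
- **(S) Segment, $b=5$.** Here $k=\gamma=1$, so $a=d+5$, and $p_0$ is uniform on $[0,1]\times\{0\}^{d-1}$. This one distribution serves as the hard distribution at every scale.

The critical noise level and stopping time will be
$$\sigma_*=N^{-1/(b+a\theta)},\qquad u_*=\sigma_*^{-a},\qquad\tau_*=\lceil u_*/(\eta N)\rceil .$$
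They satisfy $u_*^\theta/N=\sigma_*^b$ and $u_*\ge\sqrt N$.

We first state three auxiliary lemmas, proved in Appendix A. Put $s=(n+1)/2$, $R=\lceil\log^2N\rceil$ and $\Omega=[-R,R]^n$. Gaussian tails give $\rho(\Omega^c)\le N^{-3}$. We write $|v|_{H^s(Q)}$ for the top-order Sobolev–Slobodeckij seminorm. Its square is superadditive over non-overlapping cubes.

**Lemma 3.1.**

(i) If $f\in\mathcal H$ and $Q$ is a unit cube, then $\|f\|_{H^s(Q)}\le C\max_Q|\bar z|\,\|f\|_{\mathcal H}$.

(ii) Every $g\in H^s(\mathbb R^n)$ agrees on $\Omega$ with an element of $\mathcal H$ of norm $\lesssim\|g\|_{H^s}$.

(iii) For $z,z'\in\Omega$, we have $\|\kappa(\cdot,z)-\kappa(\cdot,z')\|^2_{\mathcal H}\lesssim|z-z'|$.

The next lemma handles the projection. Let $\|F\|_\wedge=(\int_{[0,1]^n}\min\{1,F^2\})^{1/2}$, which satisfies the triangle inequality.

**Lemma 3.2.** Let $Q$ be a cube of side $\ell$ and let $v\in H^s(Q)$.

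(i) Some polynomial $P$ of degree less than $s$ satisfies $\sup_Q|v-P|^2\le C\ell|v|^2_{H^s(Q)}$.

(ii) We have $\min\{1,\sup_Qv^2\}\le C\ell^{-n}\int_Q\min\{1,v^2\}+C\ell|v|_{H^s(Q)}^2$.

(iii) If $F\in C([0,1]^n)$ is not a polynomial, then $\inf_{\deg P\le q}\|F-P\|_\wedge>0$ for every $q$.

**Lemma 3.3.** With probability at least $1-C/N$, all inputs lie in $\Omega$ and $N^{-3}I\preceq K\preceq\eta^{-1}I$. With probability at least $1-C/\log N$, we also have $y^\top K^{-1}y\lesssim N^{1/\theta}$ for all $y\in[-1,1]^N$.

### 3.1 Approximation

This subsection shows that error $\sigma^b$ costs squared RKHS norm $\sigma^{b-a}$. We begin with sufficiency.

**Theorem 3.4 (Approximation).** In either setting, for every $\sigma\in[N^{-1/2},\frac12]$, there is $g\in\mathcal H$ such that
$$\|g\|_{\mathcal H}^2\lesssim\sigma^{b-a},\qquad\int_\Omega|g-f_*|^2d\rho\lesssim\sigma^b+N^{-1},\qquad |g-f_*|\lesssim1\quad\rho\text{-a.e. on }\Omega.$$

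No smoothness of $p_0$ is needed. The approximant equals the identity map at small times, and its correction at later times is confined to a tube around the data.

*Proof.* We first treat (W).

*Step 1: derivatives.* Let $\xi=(x-\alpha y)/\sqrt h$ and $\varphi=(2\pi h)^{-d/2}e^{-|\xi|^2/2}$. Then
$$p_t(x)=\int\varphi\,p_0(dy),\qquad \frac{f_*-x}{\sqrt t}=\frac1{p_t(x)}\int\Big(\frac{1-\alpha}{\sqrt t}\,y-\sqrt{h/t}\;\xi\Big)\varphi\,p_0(dy).$$
Let $\mathsf D^j$ denote any product of $j$ of the operators $\sqrt t\,\partial_{x_i}$ and $t\partial_t$, with $j$ bounded. We have
$$\sqrt t\,\partial_{x_i}\xi=\sqrt{t/h}\;e_i,\qquad t\partial_t\xi=\frac{t\alpha}{2\sqrt h}\,y-\frac{th'}{2h}\,\xi .$$
So for $t\le4T$, applying $\mathsf D^j$ to either integrand gives $\varphi$ times a polynomial in $\xi$, of bounded degree and with coefficients $\lesssim1$.

Suppose $t\ge1/N$ and $p_t(x)\ge1/N$. Splitting at $|\xi|=\log N$ gives, for fixed $q$,
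$$\int|\xi|^q\varphi\,p_0(dy)\le(\log N)^qp_t(x)+Ch^{-d/2}\sup_{r\ge\log N}r^qe^{-r^2/2}\lesssim p_t(x).$$
By the quotient rule, at such points
$$|\mathsf D^jp_t|\lesssim p_t,\qquad|\mathsf D^j(f_*-x)|\lesssim\sqrt t.\tag{3.1}$$
Any such $x$ lies within $\sqrt h\log N$ of $\alpha\operatorname{supp}p_0$. The covering condition therefore gives $\operatorname{vol}\{x:p_t(x)\ge1/N\}\lesssim t^{(d-k)/2}$.

*Step 2: construction.* Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For each $t_i=2^i\sigma^2\le T$, with $i\ge0$, define
$$g_i=\big[\chi(t/t_i)-\chi(t/(2t_i))\big]\,\chi(Np_t(x))\,(f_*-x).$$
This extends by zero to a smooth, compactly supported function of $z$. It is supported where $t\in[t_i,4t_i]$, on a set of volume $\lesssim t_i^{(d-k)/2+\gamma}$.

Since $\partial_\zeta=\gamma^{-1}t^{-\gamma}\,t\partial_t$, the bounds (3.1) show that the $z$-derivatives of $g_i$ of order $j$ are $\lesssim t_i^{(1-j\nu)/2}$. As $2s=n+1$ is an integer,
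$$\|g_i\|_{H^s}^2\le C\|g_i\|_{L^2}\|g_i\|_{H^{2s}}\lesssim t_i^{\,1+(d-k)/2+\gamma-s\nu}=t_i^{(4-a)/2}.\tag{3.2}$$
There are $O(\log N)$ pieces, and $a\ge4$. A smooth cutoff of the map $z\mapsto x$ outside $\Omega$ has $H^s$ norm $\lesssim1$. Lemma 3.1(ii) thus gives $g\in\mathcal H$ that equals $x+\sum_ig_i$ on $\Omega$ and has $\|g\|_{\mathcal H}^2\lesssim\sigma^{4-a}$.

*Step 3: error.* On $\Omega$, for $t\le T$,
$$f_*-g=\big[1-\chi(t/\sigma^2)\chi(Np_t)\big](f_*-x).$$
This is $\lesssim1$, and it vanishes unless $p_t\le2/N$ or $t\le2\sigma^2$. The first set has mass at most $2(2R)^d/N$ in $\Omega$. The second contributes at most $C\sigma^4$, because $\mathbb E|f_*-X_t|^2\le\mathbb E|X_0-X_t|^2\le Ct$.

*Step 4: the segment.* In (S), only $f_*^1$ is nonzero. Replace the base function $x_1$ by $g_\circ=x_1(1-\chi(t))/\alpha(t)$. Since $\gamma=1$, its derivatives are $\lesssim1$ near $\Omega$, and (3.1) also holds for $f_*^1-g_\circ$. Multiply each $g_i$ by
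$$\chi^\sharp=1-\chi\Big(\frac{x_1}{\sqrt t\log N}\Big)\chi\Big(\frac{1-x_1}{\sqrt t\log N}\Big),$$
which satisfies $|\mathsf D^j\chi^\sharp|\le C$. On the support of $g_i$, the coordinate $x_1$ now lies within $2\sqrt t\log N$ of $\{0,1\}$. The support volume gains a factor $\sqrt{t_i}$, so (3.2) becomes $t_i^{(5-a)/2}$.

The posterior of $X_0^1$ is $\mathcal N(x_1/\alpha,e^t-1)$ conditioned on $[0,1]$. Where $\chi^\sharp\ne1$, this gives $|f_*^1-g_\circ|\le e^{-c\log^2N}$. For $t\le2\sigma^2$, we have $\mathbb P(\chi^\sharp\ne0\mid Z)\le C(\log N+|Z^1|)\sqrt t$. By Jensen's inequality,
$$\mathbb E\big[|f_*^1-g_\circ|^2\,\mathbb I\{\chi^\sharp\ne0\}\big]\le\mathbb E\big[|X_0^1-X_t^1/\alpha|^2\,\mathbb I\{\chi^\sharp\ne0\}\big]\lesssim t^{3/2}.$$
Integrating over $t\le2\sigma^2$ gives $\sigma^5$. The low-density set is handled as in Step 3. ∎

For the converse, we find many small cubes on which the denoiser is far from every polynomial of a given degree.

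**Theorem 3.5 (Obstruction).** For each integer $q\ge1$ there is $c_q>0$ with the following property. Let $\sigma\le c_q$ and $T_0\le\sigma^2$, and let $p_0$ be the hard distribution at scale $\sigma$. There are $M\ge c\sigma^{b-4-k_\gamma}$ non-overlapping cubes in $[0,1]^n$, of side $\ell=(2^\gamma-1)\sigma^\nu$, such that:

(i) If, on each of at least $M/2$ cubes, $f^1$ is uniformly within $c_q\sigma$ of some polynomial of degree at most $q$, then $\mathcal E(f)\ge c_q\sigma^b/T$.

(ii) If $\sigma\le c$ and $\|f^1\|_{\mathcal H}^2\le c\sigma^{b-a}$, then $\mathcal E(f)\ge c\sigma^b/T$.

*Proof.* *Step 1: the cubes.* Consider the region where $t\in[\sigma^2,2\sigma^2]$ and $x_i\in[0,\sigma]$ for $i>k$, with the following further constraints:

- in (W), $x_1,\dots,x_k\in[\frac14,\frac34]$ and $x_1/\sigma\in[1,2]+2\pi\mathbb Z$;
- in (S), $x_1/\sigma\in[1,2]$.

In the $z$ coordinates, this region contains disjoint boxes with all sides at least $\ell$ and total volume at least $c\sigma^{b-4+d-k+2\gamma}$. Pack a fixed fraction of each box with cubes of side $\ell$. This gives the stated bound on $M$. On the region we have $p_t(x)\ge c\sigma^{-(d-k)}$, so (2.1) yields
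$$\rho(z)\,M\ell^n\ge c\,\sigma^{b-2}/T.\tag{3.3}$$

*Step 2: the local profile.* Let $\varpi=2+\cos$ in (W) and $\varpi=\mathbb I_{[0,\infty)}$ in (S). The posterior density of $X_0^1$ is proportional to $\mathbb I_{[0,1]}(y)\varpi(y/\sigma)$ times the $\mathcal N(x_1/\alpha,e^t-1)$ density. On our region, dropping $\mathbb I_{[0,1]}$ changes the mean by $O(e^{-c/\sigma^2})$.

Moreover, $1/\alpha=1+O(\sigma^2)$ and $e^t-1=t+O(\sigma^4)$. Tweedie's formula [9] therefore gives
$$f_*^1=x_1+\sigma\,\Phi(x_1/\sigma,\,t/\sigma^2)+O(\sigma^2),\qquad\Phi(\vartheta,v)=v\,\partial_\vartheta\log\mathbb E\,\varpi(\vartheta+\sqrt vZ^1).$$
With $\mathsf N$ the standard normal distribution function,
$$\Phi=-\frac{v\sin\vartheta}{2e^{v/2}+\cos\vartheta}\ \ \text{in (W)},\qquad \Phi=\sqrt v\,\frac{\mathsf N'(\vartheta/\sqrt v)}{\mathsf N(\vartheta/\sqrt v)}\ \ \text{in (S)}.$$

The function $\Psi(\vartheta,\omega)=\Phi(\vartheta,\omega^{1/\gamma})$ is real analytic for $\omega>0$. For fixed $\omega$, it is bounded and nonconstant on $\vartheta>0$. For fixed $\vartheta\in[1,2]$, it is nonzero, and it either tends to $0$ as $\omega\to\infty$ (in (W)) or vanishes to infinite order as $\omega\downarrow0$ (in (S)). Hence $\Psi$ is not a polynomial on any horizontal or vertical segment of $[1,2]\times[1,2^\gamma]$.

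*Step 3: compactness.* Parametrize one of the cubes by $w\in[0,1]^n$. Using periodicity in (W),
$$(f_*^1-x_1)/\sigma=\Psi(\vartheta_0+\lambda_1w_1,\ \omega_0+\lambda_2w_n)+O(\sigma).$$
Here $\lambda_1=\ell/\sigma$ and $\lambda_2=\ell/\sigma^{2\gamma}$, so $\max\{\lambda_1,\lambda_2\}=2^\gamma-1$. The arguments of $\Psi$ stay in $[1,2]\times[1,2^\gamma]$.

The parameters $(\vartheta_0,\omega_0,\lambda_1,\lambda_2)$ with these properties and $\lambda_1,\lambda_2\ge0$ form a compact set. None of the corresponding functions of $w$ is a polynomial. Their $\|\cdot\|_\wedge$-distance to the polynomials of degree at most $q$ is continuous in the parameters, and it is positive by Lemma 3.2(iii). It is therefore at least some $3\epsilon_q>0$.

Take $c_q$ small. On each cube in the hypothesis of (i), the triangle inequality gives $\|(f^1-f^1_*)/\sigma\|_\wedge\ge\epsilon_q$. So $\min\{1,|f^1-f_*^1|^2\}$ has integral at least $\epsilon_q^2\sigma^2\ell^n$ over that cube. Summing with (2.2) and (3.3) proves (i).

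For (ii), Lemma 3.1(i) shows that at least half of the cubes satisfy $|f^1|_{H^s(Q)}^2\le C\|f^1\|_{\mathcal H}^2/M$. On these, Lemma 3.2(i) gives polynomials with
$$\sup_Q|f^1-P|^2\le C\ell\|f^1\|_{\mathcal H}^2/M\le C\sigma^{2+a-b}\|f^1\|_{\mathcal H}^2 .$$
Now apply (i) with $q=n$. ∎

### 3.2 Coupling

The following lemma transfers both upper and lower bounds from kernel GD to the network. It is a version of standard linearization results [1, 13], and Appendix B gives a proof.

**Lemma 3.6 (Coupling).** If $m\ge N^C$, then with probability at least $1-C/N$,
$$\sup_{\tau\ge0}\big|\mathcal E(f_{\mathbf W(\tau)})^{1/2}-\mathcal E(f_\tau)^{1/2}\big|\le2/N.$$

### 3.3 Early Stopping

We first bound the error at time $\tau_*$ and the norm of all earlier iterates.

**Theorem 3.7 (Early Iterates).** In either setting, with probability at least $1-C/N$,
$$\mathcal E(f_{\tau_*})\lesssim\sigma_*^b,\qquad\max_{\tau\le\tau_*}\|f_\tau\|_{\mathcal H}^2\lesssim\sigma_*^{b-a}.$$

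*Proof.* Work on the first event of Lemma 3.3, with $\tau=\tau_*$, so that $u\in[u_*,2u_*]$. Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $K/N$, with orthonormal eigenvectors $v_i$.

Partition $\Omega$ into $M'\lesssim u^\theta$ cubes of side at most $u^{-1/(n+1)}$. By Lemma 3.1(iii), each $\kappa(\cdot,z_j)$ has squared distance $\lesssim u^{-1/(n+1)}$ from the span of the kernel sections at the cube centers. Ky Fan's principle, applied to $N^{-1}\sum_j\kappa(\cdot,z_j)\otimes\kappa(\cdot,z_j)$, gives $\sum_{i>M'}\mu_i\lesssim u^{-1/(n+1)}$. Hence
$$\sum_i\min\{1,u\mu_i\}\lesssim u^\theta.\tag{3.4}$$

Take $g$ from Theorem 3.4 with $\sigma=\sigma_*$. For each output coordinate, write $y=\mathbf g+\mathbf r+\varepsilon$, where $\mathbf r=\mathbf f_*-\mathbf g$. Given the inputs, the $\varepsilon_j$ are independent, centered and bounded by $2D$. With probability at least $1-C/N$, Bernstein's inequality gives $|\mathbf r|^2/N\lesssim\sigma_*^b$, and Hoeffding's inequality gives $\max_i|v_i^\top\varepsilon|\le\log N$.

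By (2.4), $(1-\phi_\tau)^2\le1/(u\mu)$ and $\phi_\tau^2/(u\mu)\le\min\{1,u\mu\}$. Combining these bounds with (2.3) and (3.4),
$$\frac{|\mathbf f_\tau-\mathbf f_*|^2}N+\frac{\|f_\tau\|_{\mathcal H}^2}u\lesssim\frac{\|g\|_{\mathcal H}^2}u+\frac{|\mathbf r|^2}N+\frac{u^\theta}N\lesssim\sigma_*^b.\tag{3.5}$$
This proves the norm bound, since $\|f_\tau\|_{\mathcal H}$ is nondecreasing in $\tau$.

It remains to pass to the population error. By Birman and Solomjak [3], the unit ball of $H^s([0,1]^n)$ has a $\delta$-net in the supremum norm of log-cardinality at most $C\delta^{-n/s}$. By (3.5), $f_\tau$ lies in a deterministic RKHS ball of squared radius $\lesssim u\sigma_*^b$. Lemma 3.1(i) and $n/s=2\theta$ show that this ball has a $\sigma_*^{b/2}$-net on $\Omega$ of log-cardinality $\lesssim u^\theta$.

For each net point $f$, the function $V=|\Pi_Df-f_*|^2\mathbb I_\Omega$ takes values in $[0,4D^2]$. The multiplicative Chernoff bound and a union bound give, with probability at least $1-1/N$ and for all net points,
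$$\int V\,d\rho\lesssim\frac1N\sum_jV(z_j)+\frac{u^\theta}N .$$
Apply this to the net point nearest to $f_\tau$. The claim follows from (3.5), the nonexpansiveness of $\Pi_D$, and $\rho(\Omega^c)\le N^{-3}$. ∎

Next we show that every late iterate pays for the noise it has fitted. Only times $t\in[\frac12,1]$ are used. There the inputs fill all $d+1$ dimensions, however small $k$ is.

**Theorem 3.8 (Late Iterates).** Let $p_0$ be a hard distribution at any scale. With probability at least $1-C/\log N$, simultaneously for all $\tau$ with $u\ge\sqrt N$,
$$\mathcal E(f_\tau)\gtrsim\min\{1,u^\theta/N\}.$$

*Proof.* We consider only the first output coordinate. Put $\bar u=\min\{u,N^{1/\theta}\}$, so that $\bar u^\theta\ge N^{1/3}$.

Let $G\subset[0,1]^n$ be the cube given by $x\in[0,1-2^{-\gamma}]^d$ and $t\in[\frac12,1]$, and let $J=\{j:z_j\in G\}$. The density of $X_0^1$ lies between $\frac13$ and $3$ on $[0,1]$. Consequently, on $G$,
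$$c/T\le\rho\le C,\qquad\operatorname{Var}(X_0^1\mid z)\ge c,\qquad\|f_*^1\|_{H^s(G)}\le C.$$
We work on both events of Lemma 3.3. By (2.3) and (2.4),
$$\|f_\tau^1\|_{\mathcal H}^2\le\min\{u|y|^2/N,\ y^\top K^{-1}y\}\lesssim\bar u.\tag{3.6}$$

*Step 1: many directions have been fitted.* Fix a smooth $\psi:\mathbb R^n\to[0,1]$ that equals $1$ for $|z|\le\frac14$ and $0$ for $|z|\ge\frac13$. By Chernoff's bound, the following holds with probability at least $1-C/N$. Every dyadic subcube of $G$ whose side $\ell$ satisfies $N\ell^n\ge\log^4N$ has at least $cN\ell^n/T$ inputs within $\ell/4$ of its center.

Let $\Lambda$ be a large power of $\log N$. Partition $G$ dyadically, with side $\ell$ between $\Lambda\bar u^{-1/(n+1)}$ and twice that value. Then $N\ell^n\ge\Lambda^n$. For a cell $Q$ with center $z_Q$, let $v_Q=(\psi((z_j-z_Q)/\ell))_j$. The rescaled bump has squared $H^s$ norm at most $C/\ell$. By (2.3), (2.4) and Lemma 3.1(ii),
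$$v_Q^\top(I-A_\tau)v_Q\le\frac Nu\,v_Q^\top K^{-1}v_Q\lesssim\frac N{u\ell}\le\frac{N\ell^n}{\Lambda^{n+1}}\lesssim\frac{|v_Q|^2}{\Lambda^{n+1}} .$$
For $\Lambda$ large enough, it follows that $v_Q^\top A_\tau v_Q\ge|v_Q|^2/2$. The vectors $v_Q$ are orthogonal and supported in $J$. Therefore
$$\sum_{j,l\in J}(A_\tau)_{jl}^2\ge c\ell^{-n}\gtrsim\bar u^\theta.\tag{3.7}$$

*Step 2: the fitted noise survives truncation.* We claim that
$$S_\tau:=\sum_{j\in J}\min\{1,|f_\tau^1(z_j)-f_*^1(z_j)|^2\}\gtrsim\bar u^\theta.\tag{3.8}$$
Condition on the inputs and fix $\tau$. The vector of errors is $\beta+A_\tau\varepsilon$, where $\beta=(A_\tau-I)\mathbf f_*$ is deterministic and $|\varepsilon_j|\le1$. The rows of $A_\tau$ have norm at most $1$. So Hoeffding's inequality gives $\|A_\tau\varepsilon\|_\infty\le\log N$, except with probability $e^{-c\log^2N}$.

Let $\tilde\beta$ be $\beta$ with its entries truncated to $[-2\log N,2\log N]$. Wherever truncation occurs, the error has modulus at least $1$. Thus
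$$S_\tau\ge\frac{F(\varepsilon)^2}{9\log^2N},\qquad F(\varepsilon)=\Big(\sum_{j\in J}(\tilde\beta+A_\tau\varepsilon)_j^2\Big)^{1/2}.$$
By (3.7) and the variance bound on $G$, we have $\mathbb EF^2\gtrsim\bar u^\theta$.

For a convex $1$-Lipschitz function of independent variables in $[-1,1]$, Talagrand's inequality [27] states that $\mathbb P(|F-\operatorname{med}F|\ge x)\le4e^{-x^2/16}$. Our $F$ is such a function. So $F\ge(\mathbb EF^2)^{1/2}-C\log N$, except with probability $e^{-c\log^2N}$. This proves (3.8) for fixed $\tau$.

For uniformity, start from the first iteration $\tau_0$ with $u\ge\sqrt N$. Let $\tau_{i+1}$ be the least integer exceeding $(1+1/N)\tau_i$, and stop once $u\ge N^5$. A union bound covers these $O(N\log N)$ iterations.

For any other $\tau\ge\tau_0$, take the largest $\tau_i\le\tau$. Then $\|A_\tau-A_{\tau_i}\|\le1/N$. This follows from the concavity of $\phi_\tau$, or, beyond the last $\tau_i$, from $\|I-A_{\tau_i}\|\le1/N$. Hence $\sqrt{S_\tau}$ and $\sqrt{S_{\tau_i}}$ differ by at most $N^{-1/2}$, and the two values of $\bar u$ differ by a factor of at most $2$. So (3.8) holds for all $\tau\ge\tau_0$.

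*Step 3: from the sample to the population.* Partition $G$ into cubes of side $\ell'$ within a factor $2$ of $N^{-1/n}/\Lambda'$, where $\Lambda'$ is another large power of $\log N$. With probability at least $1-C/N$, each cube contains at most $\log N$ inputs. Apply Lemma 3.2(ii) on each cube to $v=f_\tau^1-f_*^1$. With Lemma 3.1(i) and (3.6), this gives
$$\bar u^\theta\lesssim S_\tau\lesssim N(\Lambda')^n\int_G\min\{1,v^2\}+\frac{\bar uN^{-1/n}}{\Lambda'} .$$
Since $\bar u^{1-\theta}\le N^{1/n}$, the last term is at most $\bar u^\theta/\Lambda'$ and can be absorbed on the left. Now use $\rho\ge c/T$ and (2.2). ∎

### 3.4 Score Estimation and Generalization

We can now determine the rate of the trained network.

**Theorem 3.9 (Exact Rate of GD).** Let $m\ge N^C$, and put
$$r=\frac b{b+a\theta}.$$

(i) For every distribution in setting (W) or (S), with probability at least $1-C/N$,
$$\mathcal E(f_{\mathbf W(\tau_*)})\lesssim N^{-r}.$$

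(ii) Suppose $(k,\gamma)\ne(1,\frac12)$ and $T_0\le N^{-1/3}$. There is a hard distribution, depending on $N$ in (W) and equal to the segment in (S), such that with probability at least $1-C/\log N$,
$$\inf_{\tau\ge0}\mathcal E(f_{\mathbf W(\tau)})\gtrsim N^{-r}.$$

In (W), the choice $\gamma=1$, $k=d$ gives $a\theta=2(d+1)$ and $r=2/(d+3)$. In general,
$$a=\begin{cases}k+4-2\gamma,&\gamma\le\frac12,\\ k+3+(2\gamma-1)(d+1),&\gamma\ge\frac12.\end{cases}$$
Thus $\gamma=\frac12$ is the unique best power. For fixed $k$, the exponent $r$ tends to $0$ as $d\to\infty$ exactly when $\gamma>\frac12$.

*Proof.* Since $N^{-r}=\sigma_*^b\ge1/N$, Lemma 3.6 reduces both claims to kernel GD. Part (i) is then Theorem 3.7.

For (ii), note that $a>b$. The norm bound in Theorem 3.7 is uniform over the distributions of the setting. We may therefore choose $\sigma=\sigma_*/(\log N)^{C'}$, with $C'$ so large that this bound is below the threshold $c\sigma^{b-a}$ of Theorem 3.5(ii). Since $b+a\theta\ge20/3$, we have $\sigma_*^2\ge N^{-3/10}$, and so $T_0\le\sigma^2$.

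Take the hard distribution at scale $\sigma$. For $\tau\le\tau_*$, Theorems 3.7 and 3.5(ii) give $\mathcal E(f_\tau)\ge c\sigma^b/T\gtrsim\sigma_*^b$. For $\tau\ge\tau_*$, Theorem 3.8 gives $\mathcal E(f_\tau)\gtrsim u_*^\theta/N=\sigma_*^b$. ∎

One might hope to avoid the lower bound by reweighting the loss or by sampling more small times. Our last theorem limits all such changes at once.

Fix constants $(C_q)_{q\ge0}$. Call $\psi$ an *atom* with center $z'\in\mathbb R^n$ if, for every $q$, its derivatives of order $q$ are bounded by $C_q\max\{1,|z-z'|^{-q}\}$ on $[0,1]^n\setminus\{z'\}$. The normalized sections $\kappa(\cdot,z')/|\bar z'|$ are atoms. So are those of fully connected ReLU NTKs of any fixed depth, and Gaussian or Laplace kernels of arbitrary bandwidths (Appendix C).

**Theorem 3.10 (All Kernel Expansions).** Fix $B,\delta>0$. Put $k_*=k_\gamma$ in (W) and $k_*=d$ in (S), and suppose $T_0\le N^{-3/k_*}$. For all large $N$, there is a hard distribution such that
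$$\mathcal E\Big(\sum_{j=1}^Nc_j\psi_j\Big)\ge N^{-b/k_*-\delta}$$
for all atoms $\psi_j$ and all $c_j\in\mathbb R^d$ with $\sum_j|c_j|\le N^B$.

For time input $t$, the exponent $b/k_*$ is $4/(d+k)$ on $\mathcal P_k$ and $5/d$ on the segment. The centers and coefficients may be chosen with full knowledge of $f_*$. Subject to the coefficient bound, the theorem covers kernel training with arbitrary loss weights, time sampling, minibatches, momentum or ridge penalties. In that reading, $N$ counts the distinct noisy inputs used.

*Proof.* Choose $\epsilon\in(0,\frac12]$ with $b\epsilon/k_*<\delta$. Set $\sigma=N^{-(1+\epsilon)/k_*}$ and $\Lambda=N^{\epsilon/(2n)}$. Theorem 3.5 supplies $M\ge cN^{1+\epsilon}$ cubes of side $\ell$.

Each center lies within $\Lambda\ell$ of at most $C\Lambda^n$ cubes, and $CN\Lambda^n\le M/2$. So at least half of the cubes are at distance at least $\Lambda\ell$ from all centers. On such a cube, the Taylor polynomial of degree $q$ approximates the expansion within
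$$C'_qN^B\max\{\ell,\Lambda^{-1}\}^{q+1}.$$
Both $\ell$ and $\Lambda^{-1}$ are bounded by negative powers of $N$. For a sufficiently large fixed $q$, this bound is $o(\sigma)$. Theorem 3.5(i) then gives error at least $c_q\sigma^b/T\ge N^{-b/k_*-\delta}$. ∎

## 4 Conclusion and Discussions

With time itself as an input, the exponent $2/(d+3)$ is the best that GD achieves, and no kernel expansion covered by Theorem 3.10 raises it above $2/d$. A subspace assumption does not remove the dependence on $d$. Replacing $t$ by $\sqrt t$ removes it from the exponent.

These statements have limits. The constants and logarithmic powers depend on $d$. The lower bounds need a polynomially small $T_0$, and they concern the weighted score loss of [11] rather than the generated distribution. We do not claim that the input $\sqrt t$ is minimax optimal among all estimators. The exact exponent at $(k,\gamma)=(1,\frac12)$ remains open. So does the question of whether a network outside the kernel regime can learn a suitable time coordinate by itself.

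# Appendix

## A Auxiliary Results for Section 3

*Proof of Lemma 3.1.* We use the classical Fourier representation of energy distances; see [24]. Let $\mathcal H_0$ be the RKHS of $\kappa_0$. After rescaling $w$, its features are $\mathbb I\{\omega^\top z\ge\beta\}$. Here $\omega$ is uniform on the unit sphere, and $\beta$ is independent of it with density $\pi_n(\beta)\propto(1+\beta^2)^{-s}$.

Let $\mu$ be a signed measure of total mass zero with a finite first moment, and put $F_\omega(\beta)=\mu\{\omega^\top z\ge\beta\}$. Then
$$\|\mu\|_0^2:=\Big\|\int\kappa_0(\cdot,z)\,d\mu\Big\|_{\mathcal H_0}^2=\mathbb E_\omega\int F_\omega(\beta)^2\pi_n(\beta)\,d\beta .$$
We have $|\widehat F_\omega(r)|=|\widehat\mu(r\omega)|/|r|$. Plancherel's identity and polar coordinates give
$$\mathbb E_\omega\int F_\omega^2\,d\beta=c_nI(\mu),\qquad I(\mu)=\int|\widehat\mu(\xi)|^2|\xi|^{-2s}d\xi .$$
Therefore $\|\mu\|_0^2\le CI(\mu)$. If $\mu$ is supported in $\Omega$, then $F_\omega$ vanishes for $|\beta|>\sqrt nR$, so also $I(\mu)\le CR^{2s}\|\mu\|_0^2$.

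(i) Let $f\in\mathcal H_0$, so that $|f|\le\|f\|_{\mathcal H_0}$. Fix an even Schwartz function $\varphi$ with $\widehat\varphi=1$ near $0$. Every derivative of $\varphi*f$ is bounded by a constant times $\|f\|_{\mathcal H_0}$.

For a test function $\phi$, the measure $\mu=(\phi-\varphi*\phi)\,dz$ has mass zero and $I(\mu)\le C\|\phi\|_{H^{-s}}^2$. By duality, $\|f-\varphi*f\|_{H^s(\mathbb R^n)}\le C\|f\|_{\mathcal H_0}$. Hence $\|f\|_{H^s(Q)}\le C\|f\|_{\mathcal H_0}$. Finally, every $f\in\mathcal H$ can be written as $\sum_i\bar z_if_i$ with $\sum_i\|f_i\|_{\mathcal H_0}^2=\|f\|_{\mathcal H}^2$.

(ii) For finitely supported $\mu$ in $\Omega$ of mass zero,
$$\Big|\int g\,d\mu\Big|\le C\|g\|_{H^s}I(\mu)^{1/2}\le CR^s\|g\|_{H^s}\|\mu\|_0 .$$
The Riesz representation theorem gives $g_0\in\mathcal H_0$, of norm at most $CR^s\|g\|_{H^s}$, such that $g-g_0$ is constant on $\Omega$. This constant has modulus at most $|g(0)|+|g_0(0)|\lesssim\|g\|_{H^s}$.

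The function $1=2\,\mathbb E\,\mathbb I\{w^\top\bar z\ge0\}$ has $\mathcal H_0$ norm at most $2$. Since $\kappa-\kappa_0$ is positive semidefinite, $\|\cdot\|_{\mathcal H}\le\|\cdot\|_{\mathcal H_0}$. This proves (ii).

(iii) The squared distance equals $\mathbb E\big|\bar z\,\mathbb I\{w^\top\bar z\ge0\}-\bar z'\,\mathbb I\{w^\top\bar z'\ge0\}\big|^2$. The indicators differ with probability at most $C|z-z'|$, and $|\bar z|,|\bar z'|\le CR$. ∎

*Proof of Lemma 3.2.* On the unit cube, the Bramble–Hilbert lemma for real $s$ [23] gives a polynomial $P$ of degree less than $s$ with $\|v-P\|_{H^s}\le C|v|_{H^s}$. Part (i) follows from the embedding $H^s\subset L^\infty$ and scaling, since $2s-n=1$.

A polynomial of degree at most $q$ on the unit cube satisfies $\sup|\nabla P|\le C_q\sup|P|$. Hence $|P|\ge\frac12\sup|P|$ on a set whose measure is bounded below in terms of $q$ and $n$. It follows that $\min\{1,\sup|P|\}\le C'_q\|P\|_\wedge$. Together with (i) and the triangle inequality, this gives (ii).

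For (iii), suppose $\|F-P_i\|_\wedge\to0$. The same observation shows that the $P_i$ are uniformly bounded. A subsequence then converges to a polynomial equal to $F$, a contradiction. ∎

*Proof of Lemma 3.3.* Except with probability $C/N$, all inputs lie in $\Omega$ and all sampled times satisfy $t_j\ge N^{-2}$. On this event, $\eta\operatorname{tr}K\le\eta N(nR^2+1)\le1$.

Let $r_j=\min\{1,\min_{l\ne j}|z_l-z_j|\}$, and take the bump $\psi$ from the proof of Theorem 3.8. The function $\sum_jy_j\psi((z-z_j)/r_j)$ interpolates $y$, and its summands have disjoint supports. At most two summands contribute to any difference in the Slobodeckij integral. So its squared $H^s$ norm is at most $C\sum_jy_j^2/r_j$. By (2.3) and Lemma 3.1(ii),
$$y^\top K^{-1}y\lesssim\sum_jy_j^2/r_j.\tag{A.1}$$
The same construction interpolates every $y$ in $\mathcal H$, so $K$ is invertible.

By (2.1), $\rho\lesssim t^{-d/2}$. For $r<\min\{1,t_j^\gamma/2\}$, the times in the ball of radius $r$ about $z_j$ are at least $ct_j$. Thus $\mathbb P(r_j\le r\mid z_j)\lesssim Nt_j^{-d/2}r^n$. Integrating this tail gives
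$$\mathbb E[r_j^{-1}\mid z_j]\lesssim1+t_j^{-\gamma}+N^{1/n}t_j^{-d/(2n)}.$$
Since $\gamma\le1$ and $d<2n$,
$$\mathbb E\sum_jr_j^{-1}\mathbb I\{t_j\ge N^{-2}\}\lesssim N^{1+1/n}=N^{1/\theta}.$$
Apply Markov's inequality at levels $1/N$ and $1/\log N$. Both claims then follow from (A.1), using $2+1/n<3$ for the first. ∎

## B Proof of Lemma 3.6

Work on the first event of Lemma 3.3, and put $\lambda=N^{-3}$ and $\varrho=m^{-1/3}$. Intersections of two halfspaces form a Vapnik–Chervonenkis class. So with probability at least $1-1/N$, uniformly over unit vectors $p,p'$,
$$\Big\|\frac1m\sum_ro_ro_r^\top\,\mathbb I\{w_r(0)^\top p\ge0,\,w_r(0)^\top p'\ge0\}-\mathbb P(w^\top p\ge0,\,w^\top p'\ge0)\,I_d\Big\|\le\varrho,$$
and at most $2\varrho m$ neurons satisfy $|w_r(0)^\top p|\le\varrho$.

Let $e_j(\tau)=f_{\mathbf W(\tau)}(z_j)-y_j$. We prove by induction that $|e(\tau)|\le(1-\eta\lambda/2)^\tau\sqrt ND$. If this holds up to time $\tau$, then
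$$\eta\sum_{\tau'\le\tau}|e(\tau')|\le2\sqrt ND/\lambda.\tag{B.1}$$
Through time $\tau+1$, each weight has therefore moved by at most $CRN/(\lambda\sqrt m)$. This is at most $\varrho$ when $m\ge N^C$.

For $z\in\Omega$, all but $2\varrho m$ neurons thus keep their initial activation at $z$. For the others, the ReLU increment is the increment of its argument times a number in $[0,1]$. Consequently,
$$f_{\mathbf W(\tau+1)}(z)-f_{\mathbf W(\tau)}(z)=-\eta\sum_j\big[\kappa(z,z_j)I_d+E_\tau(z,z_j)\big]e_j(\tau),\qquad\|E_\tau\|\le CR^2\varrho.\tag{B.2}$$
At the inputs, the perturbation has operator norm at most $CNR^2\varrho\le\lambda/2$. Since $\|I-\eta K\|\le1-\eta\lambda$, the induction closes.

Let $\Delta(\tau)$ be the difference between the network and kernel residuals. By (B.2),
$$|\Delta(\tau+1)|\le(1-\eta\lambda)|\Delta(\tau)|+C\eta NR^2\varrho\,|e(\tau)| .$$
With (B.1), this gives $\eta\sum_\tau|\Delta(\tau)|\le N^8\varrho$. Subtract the kernel update from (B.2) and sum over iterations. We obtain
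$$\sup_\tau\sup_\Omega|f_{\mathbf W(\tau)}-f_\tau|\le N^9\varrho\le1/N .$$
The lemma follows from the triangle inequality and $\rho(\Omega^c)\le N^{-3}$. ∎

## C Verification of Assumptions

**The bias is necessary.** Without the constant input, both the network and every element of its RKHS satisfy $f(2z)=2f(z)$.

**Proposition C.1.** Let $\gamma=1$, and let $p_0$ be uniform on $[0,1]^k\times\{0\}^{d-k}$. Every $f$ with $f(2z)=2f(z)$ has $\mathcal E(f)\ge c/T$.

*Proof.* Let $U=[1,2]^d\times[\frac18,\frac14]$. For $z\in U$, the posterior density of $X_0^1$ is strictly increasing on $[0,1]$. By compactness, $f_*^1(z)\ge\frac12+c$. Since $f^1_*\le1$, we get $2f_*^1(z)-f_*^1(2z)\ge2c$. So $|f^1-f_*^1|\ge2c/3$ at $z$ or at $2z$. Now use (2.2) and $\rho\ge c/T$ on $U\cup2U$. ∎

**The hard denoisers are Lipschitz in $x$.** We have $\nabla_xf_*=(\alpha/h)\operatorname{Cov}(X_0\mid X_t=x)$, which is diagonal for the hard distributions. Conditioning a Gaussian on an interval does not increase its variance. A further weight with values in $[1,3]$ at most triples it. Each posterior variance is therefore at most $\min\{3h/\alpha^2,\frac14\}$, and
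$$\|\nabla_xf_*\|\le\min\{3/\alpha,\ \alpha/(4h)\}\le4 .$$

**Kernel sections are atoms.** Consider a kernel $|\bar z||\bar z'|\,\Theta(\beta)$, where $\beta$ is the angle between $\bar z$ and $\bar z'$ and $\Theta\in C^\infty([0,\pi])$. Our kernel has this form, with $\Theta(\beta)=(\pi-\beta)\cos\beta/(2\pi)$.

The NTK of a deeper fully connected ReLU network on the input $\bar z$ has this form too. It is built from iterates of the map $\beta\mapsto\arccos\big((\sin\beta+(\pi-\beta)\cos\beta)/\pi\big)$. This map is smooth on $[0,\pi]$: near $0$ it equals $2\arcsin(\beta\sqrt{g(\beta)}/2)$, with $g$ smooth and $g(0)=1$.

Let $\bar z_\perp$ be the component of $\bar z$ orthogonal to $\bar z'$. Then $\beta$ is the argument of the planar vector $(\bar z^\top\bar z'/|\bar z'|,\,|\bar z_\perp|)$. For $z\in[0,1]^n$, the length of this vector lies in $[1,\sqrt{n+1}]$. Derivatives of $|\bar z_\perp|$ of order $q\ge1$ are bounded by a constant times $|\bar z_\perp|^{1-q}$. Finally,
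$$|\bar z_\perp|=\frac{|\bar z\wedge\bar z'|}{|\bar z'|}\ge\frac{|z-z'|}{|\bar z'|}\ge c\min\{1,|z-z'|\}.$$
The chain rule shows that $|\bar z|\Theta(\beta)$ is an atom, with constants independent of $z'$.

For Gaussian and Laplace kernels of unit bandwidth, derivatives of order $q$ are at most $C_q|z-z'|^{-q}$. This bound is unchanged by rescaling the bandwidth.
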